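# Offline Evaluation of Ranking Policies from Softmax Logs without Propensities or User Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline estimators for ranking policies divide each click by the probability that the logging policy displayed the item. When that policy is personalized on features that were not logged, this probability is unavailable and the log is confounded. We show that, in the item-position click model, the other items in the same list can replace it.

We assume that the logging policy samples $K$ of $L$ items without replacement from a softmax of bounded-norm user and item embeddings. The embeddings are unknown, and both their dimension and the users' click probabilities are arbitrary. Consider a target policy that uses only logged features and shows each item at each position with probability $O(1/L)$. We estimate its expected number of clicks to within $\varepsilon$ per position from $L^2\exp(C\ln^2(1/\varepsilon))$ lists, provided that $K\ge C\ln(1/\varepsilon)$ and $L\ge K^2\varepsilon^{-C}$. Here $C$ depends on the norm bound and on the constant in $O(1/L)$. The factor $L^2$ disappears when the item embeddings are known.

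We also prove that logarithmic list length is necessary for a sample size of fixed polynomial degree in $L$, and that the quasi-polynomial dependence on $1/\varepsilon$ is necessary when $K\le\varepsilon^{-1/2}$. Importance sampling with any non-negative weights computed from the lists needs $K=\Omega(1/\varepsilon)$ to bring its bias down to $\varepsilon$ per position.

## 1 Introduction

Search engines and recommender systems use logged clicks to predict how a new ranking policy would perform. Li et al. [13] showed that click models simplify this task. If a click depends only on the item, its position, and the context, then it suffices to reweight item-position pairs instead of whole lists. The weights involve the *propensities*, the probabilities with which the logging policy displayed each pair in each context.

Propensities are often missing. Li et al. allow for estimated ones, and their guarantees contain the estimation error as an additive term. That term need not shrink with more data. A production ranker may use features that never reach the log, and the same features may determine what the user clicks. This is *unobserved confounding*, a recognized obstacle in recommender systems [9, 16]. The experiments in [13], for instance, have no context available and treat all records of a query as having the same one.

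We study whether such a log can still be used. Our starting point is that all $K$ items in a list were chosen for the same hidden user, while the click model says that $K-1$ of them do not affect the click on the remaining one. These items therefore carry information about the propensity without changing the outcome. The natural way to use them is to infer the user and plug in the resulting propensity [15, 23]. We prove that, as a source of importance weights, this requires lists of length $\Omega(1/\varepsilon)$. We instead estimate the inverse propensity with signed weights that are accurate only in expectation, and we need lists of length $O(\ln(1/\varepsilon))$.

Our contributions are as follows. All of them concern softmax logging policies with bounded-norm embeddings on a large catalog.

1. We propose an estimator that uses no propensities and no user or item embeddings. It makes one pass over the log.
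2. We prove that it has error $\varepsilon$ per position with lists of length $O(\ln(1/\varepsilon))$. For target policies with bounded item-position overlap, no requirement depends on the embedding dimension. In fixed dimension we also cover deterministic policies that spread their traffic over the catalog. The guarantee extends to policy optimization over finite classes.
3. We prove lower bounds for all estimators. They show that the logarithmic list length is optimal, and that so is the sample size $\exp(\Theta(\ln^2(1/\varepsilon)))$ for $K\le\varepsilon^{-1/2}$. Both hold already for known one-dimensional item embeddings.
4. We show that the guarantee fails without the click model, and that non-negative importance weights cannot match its bias.

Throughout, $A$ is a list, $a$ and $b$ are items, $k$ and $l$ are positions, and $\mathbb 1\{\cdot\}$ is an indicator.

## 2 Setting

We use the item-position (IP) model of [13], except that the context is only partly logged. There are $L$ items, $E=\{1,\dots,L\}$, and a list $A=(a_1,\dots,a_K)$ consists of $K$ distinct items.

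In each interaction, a context $x$ is drawn from an unknown distribution. The logging policy draws a list $A\sim\pi(\cdot\mid x)$. Independently of $A$ given $x$, the user has a random matrix $w\in\{0,1\}^{L\times K}$ and clicks on position $k$ when $w(a_k,k)=1$. We write $\bar w(a,k\mid x)=\mathbb E[w(a,k)\mid x]$. The distribution of $w$ given $x$ is arbitrary.

The log contains the list, the clicks on it, and a function $z=z(x)$ of the context. The function may be constant, in which case nothing about the user is recorded. Records are independent and identically distributed.

**Assumption 1 (softmax logging).** There are item embeddings $\phi(a)\in\mathbb R^d$ with $\|\phi(a)\|\le1$ and user embeddings $u(x)\in\mathbb R^d$ with $\|u(x)\|\le R$ such that

$$
\pi(A\mid x)=\prod_{l=1}^K\frac{p(a_l\mid x)}{1-\sum_{j<l}p(a_j\mid x)},\qquad
p(a\mid x)=\frac{e^{\langle u(x),\phi(a)\rangle}}{\sum_{b\in E}e^{\langle u(x),\phi(b)\rangle}}. \tag{1}
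$$

This is Plackett–Luce sampling with inner-product scores. Softmax policies with such scores are used in large recommender systems [6]. The bound $R\ge1$ is known. The maps $u$ and $\phi$ are unknown, and $u$ need not be smooth in $x$. Let $B=e^{2R}$. Then $1/(BL)\le p(a\mid x)\le B/L$, so the *scaled propensity* satisfies

$$
g(a\mid x)=\frac LB\,p(a\mid x)\in[B^{-2},1].
$$

A *target policy* $h(\cdot\mid z)$ is a known distribution over lists that depends only on the logged part of the context. Let $h(a,k\mid z)$ be the probability that it shows item $a$ at position $k$. We want to estimate its value

$$
V(h)=\mathbb E_x\Big[\sum_{k=1}^K\sum_{a\in E}h(a,k\mid z)\,\bar w(a,k\mid x)\Big]\in[0,K].
$$

We define the *exposure* of an item and the largest scaled display probability by

$$
\omega(a\mid z)=\frac1K\sum_{k=1}^K h(a,k\mid z),\qquad W=L\sup_{a,k,z}h(a,k\mid z)\in[1,L].
$$

Note that $\omega(\cdot\mid z)$ is a probability distribution on $E$. For a function $F(a,x)$, we write $\mathbb E_\omega[F]=\mathbb E_x[\sum_a\omega(a\mid z)F(a,x)]$.

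## 3 Estimators

We first explain why the IP estimator fails in this setting and then build our estimator in two steps. The log is split into two parts, $S_1$ and $S_2$, with $n$ records each.

### 3.1 Item-Position Estimator

The IP estimator [13] multiplies a click on $(a,k)$ by the ratio $h(a,k\mid z)/\hat\pi(a,k\mid z)$, possibly clipped, where $\hat\pi$ is fitted to the log.

Suppose that the catalog consists of two genres of equal size, each liked by half of the users. Users click exactly on the items of their own genre, and the logging policy gives those items twice the weight of the others. Let $z$ be constant and $h$ be uniform over lists. By symmetry, every item appears at every position with frequency $1/L$, so all importance weights tend to one. For $L\gg K$, the estimate tends to about $2K/3$, whereas $V(h)=K/2$.

### 3.2 In-List Resampling Estimator

Let $\kappa\in[-\Lambda,\Lambda]^{L\times L}$ be a *similarity matrix* on items, where $\Lambda\ge1$. The mean similarity of $a$ to an item drawn for user $x$ is

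$$
m_\kappa(a\mid x)=\sum_{b\in E}\kappa(a,b)\,p(b\mid x).
$$

Suppose that $m_\kappa\approx g$. Then each other item $b$ in the list gives a noisy estimate $\kappa(a,b)$ of $g(a\mid x)$, and different positions give nearly independent estimates. Their products estimate the terms of the series $1/g=\sum_{i\ge0}(1-g)^i$.

Fix an integer $J\ge1$ with $2J\le K$. For a list $A$ and a position $k$, let $b_1,\dots,b_{J-1}$ be the first $J-1$ items of $A$ after $a_k$ is deleted. Define

$$
q_\kappa(A,k)=\sum_{i=0}^{J-1}\prod_{l=1}^{i}\big(1-\kappa(a_k,b_l)\big).
$$

The *in-list resampling estimator* is

$$
\hat V_\kappa(h)=\frac1n\sum_{(z,A,w)\in S_2}\ \sum_{k=1}^K w(a_k,k)\,\frac LB\,h(a_k,k\mid z)\,q_\kappa(A,k). \tag{2}
$$

If $\kappa$ took values in $\{0,1\}$, then $q_\kappa$ would be the truncated waiting time until an item similar to $a_k$ appears. Geometric resampling [18] estimates an inverse probability by the waiting time for the item itself. That is impossible here, because a list has no repeats and we cannot rerun the logging policy. Our $\kappa$ is real-valued, so $q_\kappa$ can be negative.

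### 3.3 Learning the Similarity Matrix

We learn $\kappa$ from $S_1$, without using clicks. For $\tau\in(0,1]$, consider the convex loss

$$
\mathcal L(\kappa)=\mathbb E_\omega\big[(m_\kappa-g)^2+\tau\,m_\kappa^{2J}\big].
$$

The second term controls rare large values of $m_\kappa$, which the products in (2) would amplify.

Neither $g$ nor $m_\kappa$ is observed. Nevertheless, one record $(z,A)$ gives an approximate stochastic gradient $G$ of $\mathcal L$. This matrix is zero outside column $a_1$, and

$$
G(a,a_1)=2\,\omega(a\mid z)\Big[\kappa(a,a_2)-\frac LB\,\mathbb 1\{a=a_2\}+\tau J\prod_{l=2}^{2J}\kappa(a,a_l)\Big]. \tag{3}
$$

Summing the absolute values of its entries gives

$$
\|G\|_F\le2\Lambda+2W+2J\Lambda^{2J-1}\le\bar G:=6WJ\Lambda^{2J-1}.
$$

Start from $\kappa_1=0$. On the $t$-th record of $S_1$, compute $G_t$ at $\kappa_t$. Obtain $\kappa_{t+1}$ by clipping the entries of $\kappa_t-\alpha G_t$ to $[-\Lambda,\Lambda]$, where $\alpha=L\Lambda/(\bar G\sqrt n)$. Given $\omega(\cdot\mid z)$, an update takes $O(LJ)$ operations. Our final estimator is

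$$
\hat V(h)=\hat V_{\hat\kappa}(h),\qquad \hat\kappa=\frac1n\sum_{t=1}^n\kappa_t .
$$

## 4 Analysis

Section 4.1 bounds the error of our estimator, and Section 4.2 applies the bound to policy optimization. Section 4.3 gives lower bounds. The proofs are in Sections 4.4 and 4.5.

### 4.1 Error in Estimating Policy Values

Fix $\varepsilon\in(0,1/2]$ and $M\ge1$. We consider two conditions on the target policy.

**(A)** $h(a,k\mid z)\le M/L$ for all $a,k,z$. In this case, let $N=M/\varepsilon$.

**(B)** $\mathbb E_x[\omega(a\mid z)]\le M/L$ for all $a$. In this case, let $N=2^dM/\varepsilon$.

Condition (A) is item-position overlap. When $K\le L/2$, we have $\pi(a,k\mid x)\le2B/L$, so (A) holds for every target policy whose true IP weights are at most $M/(2B)$. Condition (B) only limits each item's share of the total traffic, and it allows deterministic policies.

The estimator is given $M$, and in case (B) also $d$. Its parameters are

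$$
J=\lceil B^2\ln(2/\varepsilon)\rceil,\qquad
\tau=\Big(\frac{\varepsilon}{8J^22^J}\Big)^2,\qquad
\Lambda=\begin{cases}M/\tau&\text{in case (A)},\\ 2^{d+1}e^R(M/\tau)^2&\text{in case (B)}.\end{cases} \tag{4}
$$

**Theorem 4.1.** *There is a constant $C$, depending only on $R$, with the following property. Suppose that the IP model and Assumption 1 hold and that $h$ satisfies (A) or (B). Let $\delta\in(0,1)$ and*

$$
K\ge C\ln(1/\varepsilon),\qquad L\ge K^2N^C,\qquad n\ge L^2\,W^2N^{C\ln(1/\varepsilon)}\ln(4/\delta).
$$

*Then $|\hat V(h)-V(h)|\le\varepsilon K$ with probability at least $1-\delta$.*

*If $\phi$ is known, then $\hat\kappa$ can be replaced by a matrix computed from $\phi$, and the factor $L^2$ in the condition on $n$ can be dropped.*

In case (A), we have $W\le M$ and the dimension $d$ appears nowhere. It may be far larger than $K$, since the estimator never recovers $u(x)$. In both cases, the required list length is independent of $d$, $L$, and $M$.

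The theorem is also informative when $z=x$. It then says that no model of how the user embedding depends on the context is needed.

### 4.2 Policy Optimization

**Corollary 4.2.** *Let $\mathcal H$ be a finite class of target policies. Suppose that the hypotheses of Theorem 4.1 hold for each $h\in\mathcal H$, with $\delta/|\mathcal H|$ in place of $\delta$. Let $\tilde h$ maximize $\hat V(h)$ over $\mathcal H$, where $\hat\kappa$ is fitted separately for each $h$. Then, with probability at least $1-\delta$,*

$$
V(\tilde h)\ge\max_{h\in\mathcal H}V(h)-2\varepsilon K .
$$

*Proof.* By a union bound, all estimates are within $\varepsilon K$ of the true values. On this event, $V(\tilde h)\ge\hat V(\tilde h)-\varepsilon K\ge\hat V(h)-\varepsilon K\ge V(h)-2\varepsilon K$ for every $h\in\mathcal H$. ∎

Unlike the optimization bounds in [13], this one has no term for the error of an estimated logging policy.

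### 4.3 Lower Bounds

The first two results use *simple instances*. These satisfy the IP model and Assumption 1 with $d=1$ and $R=1$. The item embeddings are known to the estimator, $z$ is constant, and $h$ is uniform over lists. Thus (A) holds with $M=W=1$.

**Theorem 4.3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $L\ge4/\varepsilon^2$. Suppose that an estimator uses $n$ records and has error at most $\varepsilon K$ with probability at least $3/4$ on every simple instance.*

1. *If $K\le c\ln(1/\varepsilon)$, then $n\ge L^{c\ln(1/\varepsilon)}$.*
2. *If $K\le\varepsilon^{-1/2}$, then $n\ge(1/\varepsilon)^{c\ln(1/\varepsilon)}$.*

Theorems 4.1 and 4.3 locate a threshold at $K=\Theta(\ln(1/\varepsilon))$. Fix $R$ and $M$ in case (A), and let the catalog be large enough for both theorems. Below the threshold, the sample size grows as a power of $L$ whose degree diverges as $\varepsilon\to0$. Above it, and up to $K=\varepsilon^{-1/2}$, the minimax sample size with known item embeddings is

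$$
\exp\big(\Theta(\ln^2(1/\varepsilon))\big)
$$

in every dimension. With unknown item embeddings, the upper bound gains a factor of $L^2$.

Next we consider estimators of the form

$$
\hat V_+=\frac1n\sum_{t=1}^n\sum_{k=1}^K w_t(a^t_k,k)\,q_{t,k},\qquad q_{t,k}\ge0, \tag{5}
$$

where the weights may depend on $h$, $\phi$, and all logged lists, but not on the clicks. This class contains the importance sampling estimators of [13], with any clipping constant and any logging policy fitted to the lists. It also contains inverse propensity weighting with a separately inferred user for each list.

**Proposition 4.4.** *Let $L\ge10K$. For every $n$ and every estimator of the form (5), there is a simple instance with $|\mathbb E[\hat V_+]-V(h)|\ge1/200$. Hence bias at most $\varepsilon K$ on all simple instances requires $K\ge1/(200\varepsilon)$.*

Finally, the click model is what makes the problem solvable.

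**Proposition 4.5.** *Let $L$ be even and $K\le L/2$. Suppose that clicks may depend on the whole list. Then there are two instances that satisfy Assumption 1, have the same distribution of records, and assign values at least $K/18$ apart to one policy that satisfies (A) with $M=4$.*

### 4.4 Proofs for Section 4.1

For the parameters in (4), we have $J\le C'\ln(1/\varepsilon)$, $1/\tau\le\varepsilon^{-C'}$, and $1\le\Lambda\le N^{C'}$, where $C'$ depends only on $R$. Also $N\ge1/\varepsilon\ge2$. For large enough $C$, the hypotheses of Theorem 4.1 therefore imply

$$
K\ge2J,\qquad L\ge\frac{288\,BJK^2\Lambda^2}{\tau},\qquad n\ge\Big(\frac{48\,LWJ\Lambda^{2J}}{\tau}\Big)^2\ln(4/\delta). \tag{6}
$$

We work under (6). The first lemma compares sampling without replacement to independent sampling. Its error scales with the product of the *means* of the factors rather than the product of their ranges. This is why a catalog of polynomial size suffices.

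**Lemma 4.6.** *Let $(a_1,\dots,a_K)$ be sampled as in (1) from a distribution $p$ with $0<p(b)\le\beta$. Let $\Gamma\ge1$ and $\gamma=K^2\Gamma^2\beta\le1/4$. Suppose that $f_1,\dots,f_K:E\to\mathbb R$ satisfy $\sum_bp(b)|f_l(b)|\le\Gamma$ for all $l$, and $\max_b|f_l(b)|\le\Gamma$ for all but at most one $l$. Let $\bar f_l=\sum_bp(b)f_l(b)$ and $c_l=\max\{1,|\bar f_l|\}$. Then*

$$
\Big|\mathbb E\prod_{l=1}^Kf_l(a_l)-\prod_{l=1}^K\bar f_l\Big|\le3\gamma\prod_{l=1}^Kc_l .
$$

*Proof.* Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. Put $T_j=\sum_{l>j}\xi_l$ and $T=\sum_l\xi_l$. Since $\mathbb E[e^{s\xi_l}]=1/(1-s)$ for $s<1$, the probability of a list is $\mathbb E_\xi\prod_jp(a_j)e^{p(a_j)T_j}$. With $F_l(b)=f_l(b)p(b)e^{p(b)T_l}$, this gives

$$
\mathbb E\prod_lf_l(a_l)=\mathbb E_\xi\sum_{a_1,\dots,a_K\text{ distinct}}\ \prod_lF_l(a_l).
$$

For any tuple in $E^K$, sum the signs of the permutations of its positions that leave it unchanged. The sum is one if the entries are distinct. Otherwise it is zero, because these permutations form a group that contains a transposition. Hence

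$$
\sum_{a_1,\dots,a_K\text{ distinct}}\ \prod_lF_l(a_l)=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\text{cycles }I\text{ of }\sigma}\ \sum_{b\in E}\prod_{l\in I}F_l(b), \tag{7}
$$

where $\sigma$ ranges over the permutations of $\{1,\dots,K\}$.

Let $y=e^{\Gamma\beta T}$. The factor of a fixed point $l$ satisfies

$$
\Big|\sum_bF_l(b)-\bar f_l\Big|\le\Gamma(e^{\beta T}-1)\le y-1,
$$

so its absolute value is at most $c_ly$. Expanding the product shows that the term of the identity in (7) differs from $\prod_l\bar f_l$ by at most $(y^K-1)\prod_lc_l$.

In a cycle of length $s\ge2$, bound $s-1$ of the functions $|F_l|$ by $\Gamma\beta e^{\beta T}$ and sum the remaining one over $b$. If the exceptional function belongs to the cycle, let it be the remaining one. The factor of the cycle is then at most $\Gamma^s\beta^{s-1}e^{s\beta T}\le(\Gamma^2\beta)^{s-1}y^s$ in absolute value.

A permutation with $\operatorname{cyc}(\sigma)$ cycles therefore contributes at most $y^K(\Gamma^2\beta)^{K-\operatorname{cyc}(\sigma)}\prod_lc_l$. The generating function of permutations by their number of cycles gives

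$$
\sum_\sigma(\Gamma^2\beta)^{K-\operatorname{cyc}(\sigma)}=\prod_{i=1}^{K-1}(1+i\Gamma^2\beta)\le e^{\gamma/2}.
$$

So (7) differs from $\prod_l\bar f_l$ by at most $(y^Ke^{\gamma/2}-1)\prod_lc_l$. Finally, $\mathbb E[y^K]=(1-K\Gamma\beta)^{-K}\le1/(1-\gamma)$, and $e^{\gamma/2}/(1-\gamma)-1\le3\gamma$ for $\gamma\le1/4$. ∎

We apply the lemma conditionally on $x$, with $\beta=B/L$, $\Gamma=2\Lambda$, and $f_l=1$ at unused positions. The exceptional function, when present, is $b\mapsto\mathbb 1\{b=a\}/p(a\mid x)$, which has mean one. By (6), the error factor is

$$
\zeta:=3\gamma=\frac{12BK^2\Lambda^2}{L}\le\frac{\tau}{24J}. \tag{8}
$$

The second lemma shows that a good similarity matrix exists.

**Lemma 4.7.** *Under (A) or (B), there is a matrix $\kappa^*\in[-\Lambda,\Lambda]^{L\times L}$, determined by $\phi$, $R$, and $\Lambda$, such that $|m_{\kappa^*}(a\mid x)|\le1$ for all $a$ and $x$, and $\mathbb E_\omega[(m_{\kappa^*}-g)^2]\le\tau$.*

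*Proof.* For $\|v\|\le1$, let $\Psi(v)=\bigoplus_{i\ge0}\sqrt{R^i/i!}\;v^{\otimes i}$. Then $\langle\Psi(v),\Psi(v')\rangle=e^{R\langle v,v'\rangle}$ and $\|\Psi(v)\|\le e^{R/2}$. Let $Z_x=\frac1L\sum_be^{\langle u(x),\phi(b)\rangle}\ge e^{-R}$, and define

$$
\Phi_a=e^{-R/2}\,\Psi(\phi(a)),\qquad U_x=\frac{e^{R/2}}{BZ_x}\,\Psi(u(x)/R).
$$

Both vectors have norm at most one, and $g(a\mid x)=\langle\Phi_a,U_x\rangle$.

Let $\Sigma$ be the positive semidefinite operator $v\mapsto\frac1L\sum_b\langle\Phi_b,v\rangle\Phi_b$. Put $\lambda=1/\Lambda$ and

$$
\kappa^*(a,b)=B^{-1}\langle\Phi_a,(\Sigma+\lambda I)^{-1}\Phi_b\rangle .
$$

Then $|\kappa^*(a,b)|\le\Lambda$. In terms of the Gram matrix $H(a,b)=e^{R(\langle\phi(a),\phi(b)\rangle-1)}$, we have $\kappa^*=B^{-1}H(H/L+\lambda I)^{-1}$.

Since $p(b\mid x)=\frac BL\langle\Phi_b,U_x\rangle$,

$$
m_{\kappa^*}(a\mid x)=\langle\Phi_a,(\Sigma+\lambda I)^{-1}\Sigma U_x\rangle .
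$$

This is at most one in absolute value, and

$$
m_{\kappa^*}(a\mid x)-g(a\mid x)=-\lambda\langle\Phi_a,(\Sigma+\lambda I)^{-1}U_x\rangle. \tag{9}
$$

We use the inequality $\lambda^2s/(s+\lambda)^2\le\min\{s,\lambda/4\}$ for $s\ge0$.

*Case (A).* For each $x$, the average over $a$ of the square of (9) equals $\lambda^2\langle U_x,\Sigma(\Sigma+\lambda I)^{-2}U_x\rangle$, which is at most $\lambda/4$. Since $\omega(a\mid z)\le M/L$, the mean squared error is at most $M\lambda/4\le\tau$.

*Case (B).* The square of (9) is at most $\lambda^2\|(\Sigma+\lambda I)^{-1}\Phi_a\|^2$, which does not depend on $x$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$. Then

$$
\mathbb E_\omega[(m_{\kappa^*}-g)^2]\le M\lambda^2\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-2}\big)\le M\sum_i\min\{s_i,\lambda/4\}.
$$

Let $j=\lceil\log_2(2e^RM/\tau)\rceil$. The symmetric tensors of order at most $j$ span a subspace of dimension

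$$
r=\binom{d+j}{j}\le2^{d+j}\le2^{d+2}e^RM/\tau .
$$

The component of $\Phi_a$ orthogonal to this subspace has squared norm at most $e^{-R}\sum_{i>j}R^i/i!\le e^R2^{-j}$. The sum of the $r$ largest eigenvalues is at least the trace of $\Sigma$ on any $r$-dimensional subspace, so $\sum_{i>r}s_i\le e^R2^{-j}$. The mean squared error is thus at most $Mr\lambda/4+Me^R2^{-j}\le\tau/2+\tau/2$. ∎

The third lemma shows that the learned matrix is almost as good.

**Lemma 4.8.** *With probability at least $1-\delta/2$ over $S_1$, the matrix $\kappa=\hat\kappa$ satisfies*

$$
\mathbb E_\omega[(m_\kappa-g)^2]\le3\tau,\qquad\mathbb E_\omega[m_\kappa^{2J}]\le6. \tag{10}
$$

*Proof.* Fix $\kappa\in[-\Lambda,\Lambda]^{L\times L}$. Let $\Delta=\kappa-\kappa^*$ and $\mu=\max\{1,|m_\kappa|\}$. The entries of $\Delta$ are at most $2\Lambda$ in absolute value, and $|m_\Delta|\le2\mu$ by Lemma 4.7. By (3),

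$$
\langle G,\Delta\rangle=2\sum_a\omega(a\mid z)\,\Delta(a,a_1)\Big[\kappa(a,a_2)-g(a\mid x)\frac{\mathbb 1\{a_2=a\}}{p(a\mid x)}+\tau J\prod_{l=2}^{2J}\kappa(a,a_l)\Big].
$$

Fix $a$ and $x$, and apply Lemma 4.6 to the products of $\Delta(a,a_1)$ with the three terms in the bracket. Their conditional expectations are $m_\Delta m_\kappa$, $-m_\Delta g$, and $\tau Jm_\Delta m_\kappa^{2J-1}$, up to errors $2\zeta\mu^2$, $2\zeta\mu$, and $2\tau J\zeta\mu^{2J}$, respectively. By (8), twice the sum of these errors is at most

$$
12J\zeta\mu^{2J}\le\frac\tau2\,(1+m_\kappa^{2J}).
$$

The main terms add up to $\langle\nabla\mathcal L(\kappa),\Delta\rangle$. By convexity and Lemma 4.7, this is at least $\mathcal L(\kappa)-\mathcal L(\kappa^*)\ge\mathcal L(\kappa)-2\tau$. Half of the penalty in $\mathcal L$ therefore absorbs the unbounded part of the gradient's bias:

$$
\mathbb E\langle G,\kappa-\kappa^*\rangle\ge\mathcal L_0(\kappa)-\frac{5\tau}2,\qquad
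\mathcal L_0(\kappa):=\mathbb E_\omega\Big[(m_\kappa-g)^2+\frac\tau2\,m_\kappa^{2J}\Big]. \tag{11}
$$

Now let $X_t=\langle G_t,\kappa_t-\kappa^*\rangle$. Clipping is the Euclidean projection onto a box that contains $\kappa^*$, so

$$
\|\kappa_{t+1}-\kappa^*\|_F^2\le\|\kappa_t-\kappa^*\|_F^2-2\alpha X_t+\alpha^2\bar G^2 .
$$

Summing over $t$ and using $\|\kappa^*\|_F\le L\Lambda$ gives $\sum_tX_t\le L\Lambda\bar G\sqrt n$.

Also $|X_t|\le2L\Lambda\bar G$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, the sum of the conditional expectations of $X_t$ given the earlier records is at most

$$
\sum_tX_t+2L\Lambda\bar G\sqrt{2n\ln(2/\delta)}\le4L\Lambda\bar G\sqrt{n\ln(4/\delta)}.
$$

The matrix $\kappa_t$ is determined by the earlier records, so (11) applies to each conditional expectation. By the convexity of $\mathcal L_0$ and (6),

$$
\mathcal L_0(\hat\kappa)\le\frac1n\sum_{t=1}^n\mathcal L_0(\kappa_t)\le\frac{5\tau}2+24\,LWJ\Lambda^{2J}\sqrt{\frac{\ln(4/\delta)}n}\le3\tau .
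$$

Both terms of $\mathcal L_0$ are non-negative, and (10) follows. ∎

The last lemma turns (10) into a bound on the bias.

**Lemma 4.9.** *If a fixed matrix $\kappa\in[-\Lambda,\Lambda]^{L\times L}$ satisfies (10), then*

$$
\big|\mathbb E[\hat V_\kappa(h)]-V(h)\big|\le K\big(e^{-J/B^2}+3J^22^J\sqrt\tau\big).
$$

*Proof.* In the IP model, $w$ and $A$ are independent given $x$. Therefore

$$
\mathbb E[\hat V_\kappa(h)]=\mathbb E_x\Big[\sum_{k,a}h(a,k\mid z)\,\bar w(a,k\mid x)\,\psi_k(a\mid x)\Big],
$$

where

$$
\psi_k(a\mid x)=g(a\mid x)\;\mathbb E\Big[\frac{\mathbb 1\{a_k=a\}}{p(a\mid x)}\,q_\kappa(A,k)\ \Big|\ x\Big].
$$

We show that $\psi_k$ is close to one on average. Let $Q(t)=\sum_{i<J}(1-t)^i$ and $Y=\max\{1,|1-m_\kappa|\}$. Apply Lemma 4.6 to each of the $J$ terms of $q_\kappa$, with the exceptional function at position $k$ and the function $1-\kappa(a,\cdot)$ at the positions of $b_1,\dots,b_i$. This gives

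$$
|\psi_k-g\,Q(m_\kappa)|\le J\zeta Y^J .
$$

Next, $|(1-m_\kappa)^i-(1-g)^i|\le iY^{i-1}|m_\kappa-g|$, so

$$
g\,|Q(m_\kappa)-Q(g)|\le\tfrac12J^2Y^J|m_\kappa-g| .
$$

Finally, $|g\,Q(g)-1|=(1-g)^J\le e^{-J/B^2}$. Together, for every $k$,

$$
|\psi_k-1|\le e^{-J/B^2}+Y^J\big(\tfrac12J^2|m_\kappa-g|+J\zeta\big). \tag{12}
$$

Since $0\le\bar w\le1$, the bias is at most $K$ times the $\mathbb E_\omega$-average of the right side of (12). We have $Y^{2J}\le4^J(1+m_\kappa^{2J})$, so $\mathbb E_\omega[Y^{2J}]\le7\cdot4^J$. By the Cauchy–Schwarz inequality, (8), and (10), the average of the second term is at most

$$
\sqrt7\cdot2^J\big(\tfrac12J^2\sqrt{3\tau}+\tau/24\big)\le3J^22^J\sqrt\tau .\qquad∎
$$

*Proof of Theorem 4.1.* Condition on $S_1$, and suppose that $\hat\kappa$ satisfies (10). Each record of $S_2$ contributes at most $KWJ(2\Lambda)^J$ in absolute value to the sum in (2). By Hoeffding's inequality and (6), with probability at least $1-\delta/2$,

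$$
\big|\hat V(h)-\mathbb E[\hat V(h)\mid S_1]\big|\le KWJ(2\Lambda)^J\sqrt{\frac{2\ln(4/\delta)}n}\le K2^J\sqrt\tau. \tag{13}
$$

Combine this with Lemmas 4.8 and 4.9. With probability at least $1-\delta$,

$$
|\hat V(h)-V(h)|\le K\big(e^{-J/B^2}+4J^22^J\sqrt\tau\big)\le\varepsilon K,
$$

where the last step uses (4).

If $\phi$ is known, use $\kappa^*$, which satisfies (10) by Lemma 4.7. Lemma 4.8 is then not needed, and (13) remains valid without the factor $L$ in the last condition of (6). ∎

### 4.5 Proofs for Section 4.3

In all constructions, $E$ is split into sets $E_1$ and $E_0$ with $|E_1|=\eta L$ and $\eta\le1/2$, and $\phi(a)=\mathbb 1\{a\in E_1\}$. A user with embedding $u\in\mathbb R$ has softmax weight $e^u$ on the items of $E_1$ and weight one on the others.

**Lemma 4.10.** *Let $\eta\le1/2$, with $\eta L$ a positive integer. Let $r\ge1$ be an integer with $3\varepsilon\cdot22^r\le\eta$. Let $\rho\ge3\eta$ satisfy $K^2(1+\rho)\le\eta L/2$. Then any estimator as in Theorem 4.3 has*

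$$
n\ge\frac{1}{4(1+2\rho)^K}\Big(\frac\rho{3\eta}\Big)^{r+1}.
$$

*Proof.* Parameterize users by $y=\sum_{a\in E_1}p(a\mid x)$. For $y\in[\eta,4\eta/3]$, we have $e^u=\frac{y(1-\eta)}{\eta(1-y)}\in[1,2]$, so $|u|\le1$. A context is a pair $(y,s)$ with $s\in\{0,1\}$, and its clicks are $w(a,k)=s\,\mathbb 1\{a\in E_1\}$. The uniform policy then has value $K\eta\Pr(s=1)$.

*The two instances.* For $i=0,\dots,r$, let

$$
y_i=\eta\Big(1+\frac i{3r}\Big),\qquad v_i=\frac1{y_i\prod_{j\ne i}(y_i-y_j)},
$$

and let $Z=\sum_i|v_i|$. In both instances, $y=y_i$ with probability $|v_i|/Z$. In the first instance, $s=\mathbb 1\{v_i>0\}$. In the second, $s=\mathbb 1\{v_i<0\}$.

*The values are far apart.* The sum $\sum_iv_i$ is the divided difference of $1/y$ at $y_0,\dots,y_r$, which equals $(-1)^r/\prod_iy_i$. Moreover, $\prod_{j\ne i}|y_i-y_j|=(\eta/(3r))^r\,i!\,(r-i)!$. Thus

$$
\Big(\frac3{4\eta}\Big)^{r+1}\le\Big|\sum_iv_i\Big|\le Z\le\frac1\eta\Big(\frac{3r}\eta\Big)^r\frac{2^r}{r!}\le\frac{(6e)^r}{\eta^{r+1}}. \tag{14}
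$$

Since $8e<22$, the two values differ by

$$
K\eta\,\frac{|\sum_iv_i|}{Z}\ge\tfrac34K\eta\,(8e)^{-r}>2\varepsilon K .
$$

*The records are close.* Let $P_y(A)$ be the probability (1) of list $A$ for a user with parameter $y$. A list that misses $E_1$ has no clicks and is equally likely in the two instances. For any other list, the clicks reveal exactly $s$. The total variation distance between the two distributions of one record is therefore

$$
\mathrm{TV}=\frac1Z\sum_{A:\,A\cap E_1\ne\emptyset}\Big|\sum_iv_iP_{y_i}(A)\Big| .
$$

Extend $P_y(A)$ to complex $y$ by substituting $y/|E_1|$ and $(1-y)/|E_0|$ for the item probabilities in (1). For $|y|\le\rho$, each denominator in (1) differs from one by at most $K(1+\rho)/(\eta L)\le1/(2K)$. So the product of the denominators has modulus at least $1/2$, and

$$
\sum_A|P_y(A)|\le2\,(|y|+|1-y|)^K\le2(1+2\rho)^K .
$$

If $A$ meets $E_1$, then $P_y(A)$ vanishes at $y=0$, so $P_y(A)/y$ is holomorphic on a neighborhood of the disc $|y|\le\rho$. By the residue theorem,

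$$
\sum_iv_iP_{y_i}(A)=\frac1{2\pi\mathrm i}\oint_{|y|=\rho}\frac{P_y(A)}{y\prod_i(y-y_i)}\,dy .
$$

On the contour, $|y-y_i|\ge\rho/2$. Summing over $A$ and using the lower bound on $Z$ in (14), we obtain

$$
\mathrm{TV}\le\frac{2(1+2\rho)^K(2/\rho)^{r+1}}Z\le2(1+2\rho)^K\Big(\frac{3\eta}\rho\Big)^{r+1}.
$$

An estimator as in Theorem 4.3 identifies each of the two instances with probability at least $3/4$. This requires $n\cdot\mathrm{TV}\ge1/2$. ∎

*Proof of Theorem 4.3.* For the first claim, take

$$
\eta=\lfloor L/2\rfloor/L\in[1/3,1/2],\qquad\rho=\sqrt L,\qquad r=\lfloor\log_{22}(1/(9\varepsilon))\rfloor .
$$

For small enough $c$ and $\varepsilon_0$, we have $r\ge1$, $K\le(r+1)/6$, and $L\ge144K^4$, so Lemma 4.10 applies. Since $1+2\rho\le L$ and $\rho/(3\eta)\ge L^{1/3}$, it gives

$$
n\ge\tfrac14L^{(r+1)/3-K}\ge\tfrac14L^{(r+1)/6}\ge L^{c\ln(1/\varepsilon)} .
$$

For the second claim, take

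$$
\eta=\lceil\varepsilon^{3/4}L\rceil/L\in[\varepsilon^{3/4},2\varepsilon^{3/4}],\qquad\rho=\sqrt\varepsilon,\qquad r=\lfloor\log_{22}(\varepsilon^{-1/4}/3)\rfloor .
$$

Then $K^2(1+\rho)\le2/\varepsilon\le\eta L/2$, and the other conditions of Lemma 4.10 hold for small $\varepsilon_0$. Since $(1+2\rho)^K\le e^2$, we get

$$
n\ge\frac1{4e^2}\Big(\frac{\varepsilon^{-1/4}}6\Big)^{r+1}\ge(1/\varepsilon)^{c\ln(1/\varepsilon)}
$$

for small enough $c$ and $\varepsilon_0$. ∎

*Proof of Proposition 4.4.* Let $|E_1|=\lfloor L/(10K)\rfloor$, so that $1/(20K)\le\eta\le1/(10K)$. There are two equally likely user types $i\in\{1,2\}$, with $e^u=i$ and list distribution $P_i$. In instance $i$, users of type $i$ click on every displayed item of $E_1$, and there are no other clicks. Both instances have the value $V=K\eta/2\ge1/40$ and the same distribution of lists.

At each position, the remaining softmax weight for type 2 is at most $1+2\eta$ times that for type 1. So every list that meets $E_1$ satisfies

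$$
P_2(A)\ge2(1+2\eta)^{-K}P_1(A)\ge1.6\,P_1(A).
$$

Let $F_t(A)=\mathbb E[\sum_k\mathbb 1\{a_k\in E_1\}\,q_{t,k}\mid A_t=A]$. This function is non-negative, vanishes on lists that miss $E_1$, and is the same in both instances. The other lists are independent of record $t$, so the mean of the estimator in instance $i$ is

$$
e_i=\frac1{2n}\sum_{t=1}^n\sum_AP_i(A)F_t(A).
$$

Hence $e_2\ge1.6\,e_1$. If both biases are at most $b$, then $V+b\ge1.6(V-b)$, and so $b\ge3V/13\ge1/200$. ∎

*Proof of Proposition 4.5.* Let $\eta=1/2$, let $z$ be constant, and let $u=\pm\ln2$ with equal probabilities. Let $h$ be the list distribution of a user with $u=\ln2$. Then $h(a,k)\le2/(L-K+1)\le4/L$. Put $f(A)=\Pr(u=\ln2\mid A)$ under the logging policy.

In the first instance, users with $u=\ln2$ click on all positions and the others click on none. The value of $h$ is $K/2$. In the second instance, any user who is shown $A$ clicks on all positions with probability $f(A)$ and otherwise on none. The records have the same distribution, but the value of $h$ is now

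$$
K\,\mathbb E[f(A)\mid u=\ln2]=2K\,\mathbb E[f(A)^2]=K/2+2K\operatorname{Var}f(A).
$$

The variable $\mathbb E[f(A)\mid a_1]$ equals $1/3$ or $2/3$ with equal probabilities, so $\operatorname{Var}f(A)\ge1/36$. ∎

## 5 Weighted Click Estimators

Li et al. [13] also consider rewards $\sum_k\theta_kw(a_k,k)$ for a non-zero vector $\theta\ge0$, such as the discounted cumulative gain. To cover them, multiply the $k$-th term of (2) by $\theta_k$ and redefine the exposure as

$$
\omega(a\mid z)=\frac1{\|\theta\|_1}\sum_{k=1}^K\theta_k\,h(a,k\mid z).
$$

This is again a distribution on $E$ that is bounded by $W/L$, so Lemmas 4.7 and 4.8 are unchanged. The right side of (12) does not depend on $k$, so Lemma 4.9 holds with $\|\theta\|_1$ in place of the leading factor $K$. The same replacement applies to (13). Hence Theorem 4.1 and Corollary 4.2 hold with $\varepsilon\|\theta\|_1$ in place of $\varepsilon K$, where (B) refers to the new exposure.

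## 6 Related Work

This paper connects offline evaluation of rankings with causal inference under hidden confounding. We discuss both areas and then the origins of our techniques.

Strehl et al. [20] studied offline evaluation with an estimated logging policy. Li et al. [13] combined it with click models, and our setting and the form of (2) come from their work. Other structured estimators assume additive rewards [21] or cascade behavior [11] and use the logging probabilities. Tanaka et al. [22] handle deterministic logging by building weights from click probabilities. These papers assume that the context used by the logging policy is observed. Jeunen and London [9] and Merkov et al. [16] describe what goes wrong when it is missing or ignored.

The idea that the items shown to a user reveal hidden confounders is due to the deconfounded recommender of Wang et al. [23], and it is related to identification by proxy variables [17]. D'Amour [8] showed that multiple treatments alone do not identify causal effects, and Proposition 4.5 follows his style of argument.

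The closest finite-sample results that we know estimate a propensity matrix of low rank or low nuclear norm and plug it in [1, 15]. Ma and Chen [15] assume bounded logits and an exposure matrix in which each user sees a constant fraction of the items. Their error decays as the inverse fourth root of each matrix dimension, so their guarantee needs on the order of $\varepsilon^{-4}$ exposures per user. Their exposure model differs from ours. Within our model, Proposition 4.4 shows that no plug-in weighting reaches logarithmically many exposures per user.

Panel data econometrics has shown that average effects can be approximated without estimating individual effects. Chernozhukov et al. [7] obtained identified sets that shrink exponentially with the panel length. Lee and Weidner [12] replace inverse propensities by polynomials, which they estimate from units with identical covariates. Beyhum et al. [3] approximately invert the likelihood operator of a parametric panel model. Polynomial approximation is also used for bandits with an unknown logging policy [14]. We borrow this principle. Those methods rely on repeated draws of the same treatment or on a specified likelihood. In our problem an item never repeats within a list, the item embeddings that define the likelihood are unknown, and the dimension of the individual effect is unrestricted.

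The weights $q_\kappa$ adapt geometric resampling [18]. The quadratic part of our loss follows least-squares density ratio fitting [10], with the double sampling device of [2]. The matrix $\kappa^*$ is a kernel ridge smoother. Lemma 4.8 uses online gradient descent [24] and an online-to-batch argument [5]. The exponential variables in Lemma 4.6 are a standard representation of the Plackett–Luce model [4], and identity (7) is classical. Lemma 4.10 combines Le Cam's method with moment matching and complex analysis, as is done for population recovery in [19].

## 7 Conclusions

Click models were introduced into offline evaluation to improve statistical efficiency. We showed that the item-position model also permits evaluation from confounded logs. Under softmax logging with bounded-norm embeddings on a large catalog, lists of length $O(\ln(1/\varepsilon))$ suffice for error $\varepsilon$ per position, for target policies that satisfy (A) or (B). No propensities or embeddings are needed. This list length is optimal up to constants for sample sizes of fixed polynomial degree in $L$. For $K\le\varepsilon^{-1/2}$, the quasi-polynomial dependence on $1/\varepsilon$ is optimal up to a constant in the exponent.

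The results are theoretical, and we report no experiments. The constants are large: our sufficient list length is about $2e^{4R}\ln(2/\varepsilon)$, so the guarantee says little about nearly deterministic rankers. We do not know the best dependence on $R$, the best power of $L$ for unknown embeddings, or the minimax sample size for longer lists. Target policies that themselves use the hidden features, and click models with interactions between positions, are natural next problems.
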